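\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cut}{cut}
\newcommand{\Probe}{\texttt{Probe}}
\newcommand{\Decompose}{\texttt{Decompose}}
\newcommand{\Group}{\texttt{Group}}
\newcommand{\Shrink}{\texttt{Shrink}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
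\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning Symmetric Submodular Functions Everywhere:\\ A Near-Optimal Approximation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a symmetric submodular function on $n$ elements from value queries, where the hypothesis must be multiplicatively accurate on all $2^n$ sets. For monotone submodular functions, the best factor attainable with polynomially many queries is known to be $\widetilde\Theta(\sqrt n)$. For symmetric functions, which include hypergraph cuts and mutual information, the best known algorithm loses a factor $n-1$, against a lower bound of $\Omega(\sqrt{n/\log n})$. We close this gap up to logarithmic factors. We give a randomized polynomial-time algorithm that outputs a weighted graph such that the square root of its cut function approximates the target within $O(\sqrt n\log^{9/2}n)$ on every set. The algorithm evaluates the target on the arcs of random circular orders. We show that the resulting graphs give lower bounds on all values of the target at once, and we combine them through expander decompositions. As a consequence, the minimum bisection of any symmetric submodular function can be approximated within $\Ot(\sqrt n)$ without relaxing the balance constraint.
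\end{abstract}

\section{Introduction}
\label{sec:introduction}

Submodular functions are a standard model for objectives over sets in machine learning. Two subclasses are especially common. Monotone functions describe value, as in coverage and utility models. Symmetric functions, which take the same value on a set and on its complement, describe the cost of splitting a system into two parts. Examples are cuts in graphs and hypergraphs, and the mutual information between a group of random variables and the remaining ones. They are used in clustering \citep{narasimhan2005,li2018} and in learning the structure of graphical models \citep{narasimhan2004}. Such functions are often available only through evaluations, which raises the question of how much a small number of evaluations reveals.

\citet{goemans2009} formalized this question as \emph{approximation everywhere}. A learner makes polynomially many value queries and then outputs a hypothesis that is within a factor $\alpha$ of the target on every set. For monotone functions on $n$ elements, they achieved $\alpha=O(\sqrt n\log n)$ and showed that this is optimal up to logarithmic factors. Later work sharpened the lower bound \citep{svitkina2011}, reduced the number of queries \citep{cohavi2017}, and studied the related problems of sketching \citep{badanidiyuru2012} and of learning from random examples \citep{balcan2018}.

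The symmetric case is less well understood. \citet{balcan2012} proved that every symmetric submodular function is within a factor $\sqrt n$ of the square root of a quadratic form. They used this to learn from random examples, with a guarantee on most sets under the sampling distribution. Their result does not give a way to find a quadratic form that is accurate everywhere. To our knowledge, the best guarantee of that kind is the factor $n-1$ of \citet{devanur2013}, obtained from a Gomory--Hu tree. In the other direction, a construction of \citet{svitkina2011} rules out any factor $o(\sqrt{n/\log n})$.

The method used for monotone functions does not close this gap. It grows an ellipsoid inside a polytope associated with the target, and each step approximately maximizes an ellipsoidal norm over that polytope. For monotone functions the ellipsoid can be taken to be axis-aligned, and this makes the maximization tractable. Symmetric functions offer no such reduction. For a general convex body given by an oracle, norm maximization loses another factor of about $\sqrt n$ \citep{brieden2001}. Results on sparsifying sums of symmetric functions \citep{jambulapati2023} do not apply either, since their output still contains the unknown summands. It has therefore remained open whether the right factor for symmetric functions is closer to $\sqrt n$ or to $n$.

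\paragraph{Contributions} We show that it is $\widetilde\Theta(\sqrt n)$, and that this factor is attainable in polynomial time.
\begin{itemize}
\item We introduce a randomized probe (Algorithm~\ref{alg:probe}) that turns a partition of the ground set into an ordinary weighted graph. The graph reproduces the value of the target on each part. It also gives a lower bound on the value of \emph{every} set, in terms of a Euclidean norm of the edges crossing that set (Theorem~\ref{thm:probe}).
\item We give a polynomial-time learner (Algorithm~\ref{alg:learn}). For any symmetric submodular $f$ with $f(\emptyset)=0$, it outputs a graph $G$ such that, with high probability,
\[
\sqrt{\cut_G(S)}\le f(S)\le O\big(\sqrt n\log^{9/2}n\big)\sqrt{\cut_G(S)}\qquad\text{for all } S
\]
(Theorem~\ref{thm:main}).
\item We deduce that approximation algorithms for constrained graph cuts transfer to symmetric submodular functions at a cost of $\Ot(\sqrt n)$. For minimum bisection, the resulting factor is optimal up to logarithms (Corollary~\ref{cor:bisection}).
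\end{itemize}

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Notation} The ground set $V$ has $n\ge2$ elements. For $m\in\R^V$ we write $m(A)=\sum_{u\in A}m(u)$. The symmetric difference is denoted by $\sd$, and $\Ot$ hides powers of $\log n$. A \emph{graph} $w$ assigns a weight $w(u,v)=w(v,u)\ge0$ to each pair of distinct elements. We write $|w|$ for its total weight, $\deg_w(u)$ for the weighted degree of $u$, $w(A,B)$ for the weight between disjoint sets, and $\cut_w(S)=w(S,V\setminus S)$. The \emph{crossing vector} $\partial_wS\in\R^V$ records how the cut is spread over the elements:
\[
\partial_wS(u)=\begin{cases}w(\{u\},V\setminus S),&u\in S,\\ w(\{u\},S),&u\notin S.\end{cases}
\]

\paragraph{Setting} A function $f:2^V\to\R_{\ge0}$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is \emph{symmetric} if $f(S)=f(V\setminus S)$ for all $S$. For disjoint $A$ and $Z$ we write $f(A\mid Z)=f(A\cup Z)-f(Z)$, and we drop the braces around single elements. By submodularity, $f(A\mid Z)$ does not increase as $Z$ grows. Hence the \emph{interaction}
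\begin{equation}\label{eq:interaction}
I_f(u,v\mid Z):=f(u\mid Z)-f(u\mid Z\cup\{v\}),\qquad Z\subseteq V\setminus\{u,v\},
\end{equation}
is nonnegative. It is unchanged when $u$ and $v$ are exchanged. If $f$ is symmetric, it is also unchanged when $Z$ is replaced by its complement in $V\setminus\{u,v\}$.

\begin{assumption}[Target function]\label{ass:target}
The function $f$ is nonnegative, symmetric and submodular, and $f(\emptyset)=0$.
\end{assumption}

\begin{remark}
The normalization loses no generality. We have $2f(S)=f(S)+f(V\setminus S)\ge2f(\emptyset)$, so we may learn $f-f(\emptyset)$ and add $f(\emptyset)$ to the hypothesis.
\end{remark}

\paragraph{Interaction protocol} The learner adaptively chooses sets and observes their values under $f$. It then outputs a hypothesis $\hat f$ that can be evaluated without further queries. When discussing running time, we take $f$ to be integer-valued with values of at most $b$ bits. Our bounds on the number of queries do not depend on $b$.

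\paragraph{Approximation factor} The hypothesis \emph{approximates $f$ everywhere within $\alpha$} if
\[
\hat f(S)\le f(S)\le\alpha\hat f(S)\qquad\text{for all }S\subseteq V.
\]

\paragraph{Subroutines} We use two classical algorithms as black boxes.
\begin{itemize}
\item A submodular function given by a value oracle can be minimized exactly in polynomial time, with a number of queries polynomial in $n$ \citep{schrijver2000,iwata2001}.
\item Given a graph $M$, a set $C\subseteq V$ with $|C|\ge2$, and positive vertex weights $d$, one can find in polynomial time a set $\emptyset\ne A\subsetneq C$ that minimizes
\begin{equation}\label{eq:sparsity}
\frac{M(A,C\setminus A)}{\min\{d(A),d(C\setminus A)\}}
\end{equation}
up to a factor $\rho=O(\log n)$, where $\rho\ge1$ is an integer \citep{leighton1999}.
\end{itemize}

\section{Randomized circular probing}
\label{sec:probe}

\subsection{Algorithm}

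The probe takes a function $\varphi$ that satisfies Assumption~\ref{ass:target} and a partition of $V$ into groups $R_1,\dots,R_N$, some of which may be empty. It has two ingredients: (i) a graph that interpolates $\varphi$ along a circular order, and (ii) a random choice of that order.

\paragraph{Circular interpolation} Arrange $V$ on a circle, and let $Z_{uv}$ be the set of elements met strictly between $u$ and $v$ when moving forward from $u$. Give the pair $\{u,v\}$ the weight $\frac12I_\varphi(u,v\mid Z_{uv})$. This weight is nonnegative. It is well defined because $Z_{uv}$ and $Z_{vu}$ are complements in $V\setminus\{u,v\}$. The weights telescope, so the cut function of this graph equals $\varphi$ on every arc. A four-term formula of the same form is used to decompose circular metrics \citep{chepoi1998}.

\paragraph{Random orders} On sets that are not arcs, a single interpolating graph may say little about $\varphi$. We therefore keep each group contiguous, shuffle the elements within it, and average the graphs. The averaged weights are a variant of the interaction indices of cooperative game theory \citep{grabisch1999}.

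\paragraph{Algorithm statement} Algorithm~\ref{alg:probe} averages over $K$ orders and keeps the edges between different groups. Each order requires $O(n^2)$ evaluations of $\varphi$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\Probe{} (randomized circular probing)}\label{alg:probe}
\KwIn{function $\varphi$, groups $R_1,\dots,R_N$, sample size $K$}
\For{$k=1,\dots,K$}{
Draw $\theta_u$ uniformly from $(0,1)$, independently for all $u\in V$\;
Place each $u\in R_j$ at position $j+\theta_u$ on the circle $\R/N\mathbb{Z}$\;
Set $w_k(u,v)=\frac12I_\varphi(u,v\mid Z_{uv})$ if $u,v$ are in different groups, and $w_k(u,v)=0$ otherwise\;
}
\KwOut{the graph $w=\frac1K\sum_{k=1}^Kw_k$}
\end{algorithm}

\subsection{Theoretical result}

The output carries the full value of the groups, and its crossing vectors are controlled on all sets.

\begin{theorem}\label{thm:probe}
Let $\varphi$ satisfy Assumption~\ref{ass:target} and let $N\ge4$. The output $w$ of Algorithm~\ref{alg:probe} has the following properties.
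\begin{enumerate}
\item[(i)] For every outcome, $\deg_w(u)\le\varphi(\{u\})$ for all $u\in V$, and $|w|=\frac12\sum_{j}\varphi(R_j)$.
\item[(ii)] With probability at least $1-n^2\exp(-K/n^{3/2})$,
\[
\norm{\partial_wS}_2\le4\sqrt N\,\varphi(S)\qquad\text{for all }S\subseteq V.
\]
\end{enumerate}
\end{theorem}

\paragraph{Comparison with prior work} In graphs, lower bounds on cuts come from flows, which split into paths between pairs of vertices. This is the basis of the cut-matching game \citep{khandekar2009} and of its extension to structured hypergraph cut functions \citep{chen2023}. A function given only by an oracle has no paths to work with, and Theorem~\ref{thm:probe} serves as a substitute. The closest earlier use of randomness that we know is the sparsest cut algorithm of \citet{svitkina2011}, which exploits square-root fluctuations of randomly signed demands. It returns one cut for given demands, whereas the probe has to discover which pairs of elements to connect.

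\paragraph{Proof idea} Open the circle at a point inside the group $R_j$, and add up the marginal values of the elements of $S$ along the resulting linear order. This sum always lies in $[-\varphi(S),\varphi(S)]$. Moving one element $u\in R_j$ from the back of the order to the front changes the sum by interactions between $u$ and the other side of $S$. By submodularity, these contributions do not cancel. The elements of $R_j$ are placed independently, so Bessel's inequality bounds the sum of their squared effects. The full proof is in Appendix~\ref{app:probe}.

\subsection{Limitations of a single probe}

Two obstacles separate Theorem~\ref{thm:probe} from a learning guarantee. A Euclidean bound is weak when a cut is spread thinly over many elements. In addition, a probe reproduces the target only on the groups that it was given. The next section handles the first obstacle with expanders, in which the edges of a cut cannot be spread thinly over its smaller side. It handles the second by repeatedly passing to a smaller residual function.

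\section{A learning algorithm with near-optimal approximation}
\label{sec:learn}

\subsection{Algorithm}

Algorithm~\ref{alg:learn} works with one value scale $\beta$ at a time. It maintains a capacity for each element and proceeds in levels. At each level, it finds a partition of $V$ that every set of small value must nearly respect. It then uses this partition to halve a bound $W$ on the total capacity.

\paragraph{Capacity truncation} For capacities $m\in\R^V_{\ge0}$, define
\begin{equation}\label{eq:truncation}
f_m(S):=\min_{T\subseteq V}\big\{f(T)+m(S\sd T)\big\}.
\end{equation}
This is a two-sided form of the convolution of a submodular function with a modular one \citep{edmonds1970}. It satisfies Assumption~\ref{ass:target} (Lemma~\ref{lem:truncation}). Since $f_m\le f$, any lower bound on $f_m$ is also a lower bound on $f$.

\paragraph{Expander decomposition} The routine $\Decompose(M,d)$ starts from the partition $\{V\}$ and runs the sparsest cut subroutine on each part with at least two elements. Whenever the returned set has ratio \eqref{eq:sparsity} less than $\rho\gamma$, it splits the part and recurses. The parameter $\gamma$ is set below. We call the final parts \emph{clusters}. This is the recursive scheme of \citet{kannan2004}.

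\paragraph{Greedy grouping} The routine $\Group(\varphi,\cC,N)$ starts with empty groups $R_1,\dots,R_N$. It processes the clusters $C\in\cC$ in any order and adds each to a group that currently maximizes $\varphi(C\mid R_j)$, as in greedy allocation \citep{fisher1978}. We write $j(C)$ for the group that receives $C$. If the groups have large total value, we probe them, add the result to $M$, and decompose again. Alternating between finding sparse cuts and adding edges across them follows the cut-matching game, in particular the version of \citet{khandekar2007}.

\paragraph{Capacity update} If the groups have small total value, the level ends. For each cluster $C$, define
\begin{equation}\label{eq:psi}
\psi_C(A):=\frac1{N-1}\sum_{j\ne j(C)}f_m(A\mid R_j),\qquad A\subseteq C.
\end{equation}
The routine \Shrink{} returns new capacities $m'\ge0$ such that, for every cluster $C$,
\begin{equation}\label{eq:base}
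m'(A)\le\psi_C(A)\quad\text{for all }A\subseteq C,\qquad\text{and}\qquad m'(C)=\psi_C(C).
\end{equation}
Lemma~\ref{lem:shrink} shows how to compute them. They play the role of the boundary degrees of a partition in a graph. Sequences of partitions with decreasing boundary weight are also used to approximate the cuts of explicit graphs \citep{li2025}.

\paragraph{Algorithm statement} Let $\ell$ be the least positive integer with $2^\ell\ge8\ell n$, so that $\log_2(2n)\le\ell=O(\log n)$. Set
\begin{equation}\label{eq:parameters}
\gamma=\frac1{16\rho\ell},\qquad\Lambda=\Big(\frac{32\ell}{\gamma}\Big)^2=O(\log^6n),\qquad J=1+\big\lceil\log_2\big(2^\ell n\sqrt\Lambda\big)\big\rceil=O(\log n).
\end{equation}
For distinct $u,v$, let $\lambda_{uv}=\min\{f(T):u\in T,\ v\notin T\}$. The set of scales $\cB$ consists of all integer powers of two that lie in $[\lambda_{uv}/(16\ell),\,n^2\lambda_{uv}]$ for some pair with $\lambda_{uv}>0$. It has $O(n^2\log n)$ elements. If it is empty, the algorithm returns the zero graph.

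\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Learning a symmetric submodular function everywhere}\label{alg:learn}
\KwIn{value oracle for $f$, $\delta\in(0,1)$}
\textbf{Initialize:} $\ell,\gamma,\Lambda,J,\cB$ as above; $K=\lceil n^{3/2}\ln(8\ell^2n^2|\cB|/\delta)\rceil$\;
\ForEach{$\beta\in\cB$}{
$m(u)=8\ell\beta$ for all $u$; $H_\beta=0$\;
\For{$N=2^\ell,2^{\ell-1},\dots,4$}{
$W=N\beta$; $d(u)=m(u)+W/n$ for all $u$; $M=0$\;
\While{\textup{true}}{
$\cC=\Decompose(M,d)$\tcp*[r]{Expander decomposition}
$(R_1,\dots,R_N)=\Group(f_m,\cC,N)$\tcp*[r]{Greedy grouping}
\lIf{$\sum_jf_m(R_j)\le W/2$}{exit the while loop}
$M=M+\Probe(f_m,R_1,\dots,R_N,K)$\tcp*[r]{Random probing}
}
For each $C\in\cC$ with $m(C)>0$ and each pair $\{u,v\}\subseteq C$, add $m(u)m(v)/m(C)$ to $H_\beta(u,v)$\;
$m=\Shrink(m,\cC,R_1,\dots,R_N)$\tcp*[r]{Capacity update}
}
}
\KwOut{the graph $G=\frac1{J\ell\Lambda n}\sum_{\beta\in\cB}\beta H_\beta$}
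\end{algorithm}

\subsection{Theoretical results}

\subsubsection{Approximation everywhere}

Our main result is the following guarantee.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:target} and let $\delta\in(0,1)$. Algorithm~\ref{alg:learn} makes $\operatorname{poly}(n,\log(1/\delta))$ value queries and runs in time $\operatorname{poly}(n,b,\log(1/\delta))$. With probability at least $1-\delta$, its output satisfies
\[
\sqrt{\cut_G(S)}\le f(S)\le\alpha\sqrt{\cut_G(S)}\qquad\text{for all }S\subseteq V,
\]
where $\alpha=16\ell\sqrt{J\Lambda n}=O(\sqrt n\log^{9/2}n)$.
\end{theorem}

No learner with polynomially many queries achieves a factor $o(\sqrt{n/\log n})$, even with unlimited computation (\citealp{svitkina2011}; see Appendix~\ref{app:background}). Theorem~\ref{thm:main} is therefore optimal up to a factor $O(\log^5n)$.

\paragraph{Comparison with prior work} Theorem~\ref{thm:main} improves the factor $n-1$ of \citet{devanur2013} to $\Ot(\sqrt n)$. They also show that cut functions of undirected graphs cannot beat the factor $n/4$, so the square root in our hypothesis cannot be dropped. The structural result of \citet{balcan2012} has the factor $\sqrt n$ without logarithms. We pay logarithmic factors, but we find the quadratic form from queries, and it is a graph Laplacian. In particular, it can be sparsified to $O(n)$ edges at the cost of a constant factor \citep{batson2012}.

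\begin{remark}
The same factor is attainable for every nonnegative submodular $f$ with $f(\emptyset)=0$ that is \emph{posimodular}, meaning that $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$ for all $A,B$. Following \citet{nagamochi1998}, add an element $z$ and give each set $S\ni z$ the value $f(V\setminus S)$. The extension is symmetric. Its submodular inequality is submodularity of $f$ when both sets or neither contain $z$, and posimodularity of $f$ otherwise. This class contains the monotone functions, the symmetric functions, and their sums.
\end{remark}

\paragraph{Proof idea} Each probe places substantial weight across a partition that the earlier probes barely cross. A charging argument shows that this happens only $O(\log n)$ times per level. At the end of a level, the clusters are thus expanders in a sum of few probes. Theorem~\ref{thm:probe} then implies that any set $S$ differs from a union of clusters in elements of total capacity $\Ot(nf(S)^2/\beta)$. Conversely, the capacity update lowers $f_m(S)$ by at most $4\beta$ plus twice this capacity. These losses are additive, so they do not compound over the levels. A set of value at least $8\ell\beta$ must therefore have a cut of order $\beta$ or more in $H_\beta$. The full proof is in Appendix~\ref{app:main}.

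\subsubsection{Constrained minimization}

Since the hypothesis is a graph, algorithms for graph cuts apply to it directly.

\begin{corollary}\label{cor:bisection}
Let $\cF$ be a family of subsets of $V$ over which the cut function of any weighted graph can be minimized within a factor $\tau$ in polynomial time. Then any $f$ satisfying Assumption~\ref{ass:target} can be minimized over $\cF$ within a factor $\alpha\sqrt\tau$ in polynomial time, with probability at least $1-\delta$. In particular, for even $n$, the problem $\min\{f(S):|S|=n/2\}$ has an $O(\sqrt n\log^5n)$-approximation.
\end{corollary}

\paragraph{Comparison with prior work} \citet{svitkina2011} obtain the factor $O(\sqrt{n/\log n})$ for balanced cuts, but their output may be less balanced than required. \citet{racke2018} obtain $\Ot(\sqrt n)$ for exact bisection in hypergraphs. Corollary~\ref{cor:bisection}, proved in Appendix~\ref{app:corollary}, gives exact balance for all symmetric submodular functions.

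\section{Conclusion}
\label{sec:conclusion}

We showed that symmetric submodular functions can be learned everywhere within a factor $\Ot(\sqrt n)$ in polynomial time, which matches the known lower bound up to logarithms. The proof rests on two inequalities. Random circular orders produce graphs whose crossing vectors are bounded by the target, and the capacity update passes to a residual function with only an additive loss.

Several questions remain. First, a factor $O(\log^5n)$ separates the upper and lower bounds. Second, the algorithm nests calls to submodular minimization, so its query complexity is a large polynomial. We have not optimized it or evaluated the algorithm empirically. Finally, the probe is the only randomized step, and we do not know whether a deterministic learner can achieve the same factor.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:probe}}
\label{app:probe}

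\begin{proof}
We first prove (i) for a single circular order. We then bound the crossing vectors of the expected graph, and finally pass to the empirical average. Let $w_\theta$ be the graph built from one draw $\theta=(\theta_u)_{u\in V}$, and let $\bar w=\E[w_\theta]$. Ties have probability zero and may be broken arbitrarily.

\medskip\noindent\textit{Step 1 (degrees and total weight):} Fix $u$ and list the other elements in forward order from $u$. By \eqref{eq:interaction}, the interactions telescope:
\[
\sum_{v\ne u}I_\varphi(u,v\mid Z_{uv})=\varphi(u\mid\emptyset)-\varphi(u\mid V\setminus\{u\})=2\varphi(\{u\}).
\]
All terms are nonnegative, so $\deg_{w_\theta}(u)\le\varphi(\{u\})$.

For $u\in R_j$, let $A_u=\{a\in R_j:\theta_a>\theta_u\}$. Moving forward from $u$, we meet $A_u$ first and then all of $V\setminus R_j$. Hence
\[
\sum_{v\notin R_j}I_\varphi(u,v\mid Z_{uv})=\varphi(u\mid A_u)-\varphi\big(u\mid A_u\cup(V\setminus R_j)\big).
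\]
Summing over $u\in R_j$ in decreasing order of $\theta_u$, the right side telescopes to
\[
\varphi(R_j)-\big(\varphi(V)-\varphi(V\setminus R_j)\big)=2\varphi(R_j).
\]
Thus $\cut_{w_\theta}(R_j)=\varphi(R_j)$. Every edge joins two different groups, so $|w_\theta|=\frac12\sum_j\varphi(R_j)$. Both properties are preserved by averaging, which proves (i).

\medskip\noindent\textit{Step 2 (adjacent swaps):} Fix $S\subseteq V$. For a linear order $\sigma$ of $V$, let $P_\sigma(v)$ be the set of elements before $v$, and define
\[
Y(\sigma):=\sum_{v\in S}\varphi\big(v\mid P_\sigma(v)\big).
\]
By submodularity, $Y(\sigma)\le\sum_{v\in S}\varphi(v\mid P_\sigma(v)\cap S)=\varphi(S)$. The marginal values of all elements sum to $\varphi(V)=0$, so the same bound applied to $V\setminus S$ gives $-Y(\sigma)\le\varphi(V\setminus S)$. Therefore
\begin{equation}\label{eq:range}
|Y(\sigma)|\le\varphi(S).
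\end{equation}
Suppose that $v$ immediately precedes $u$, and let $Z=P_\sigma(v)$. Swapping the two raises the marginal value of $u$ by $I_\varphi(u,v\mid Z)$ and lowers that of $v$ by the same amount. The other marginal values are unchanged. So the swap changes $Y$ by
\begin{equation}\label{eq:swap}
\big(\ind[u\in S]-\ind[v\in S]\big)\,I_\varphi(u,v\mid Z).
\end{equation}
Every $Z\subseteq V\setminus\{u,v\}$ arises from some order. Hence \eqref{eq:range} and \eqref{eq:swap} imply
\begin{equation}\label{eq:entry}
w_\theta(u,v)\le\varphi(S)\qquad\text{whenever $S$ contains exactly one of $u,v$.}
\end{equation}

\medskip\noindent\textit{Step 3 (the expected graph):} Fix $S$, a group $R_j$, and $s\in(0,1)$. Let $\sigma_s$ be the linear order obtained by reading the circle forward from the point $j+s$. It lists the elements of $R_j$ with $\theta_a>s$, then the elements of $V\setminus R_j$, and then the rest of $R_j$. Write $Y_s=Y(\sigma_s)$.

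Fix $u\in R_j$, and let $\epsilon_u=1$ if $u\in S$ and $\epsilon_u=-1$ otherwise. Hold all coordinates of $\theta$ other than $\theta_u$ fixed, and change $\theta_u$ from any value below $s$ to any value above $s$. This moves $u$ towards the front of $\sigma_s$ by adjacent swaps. It passes every element of $V\setminus R_j$, and possibly some elements of $R_j$.

By \eqref{eq:swap}, none of these swaps decreases $\epsilon_uY_s$. Passing an element $v\notin R_j$ on the other side of $S$ increases $\epsilon_uY_s$ by $I_\varphi(u,v\mid P_{\sigma_s}(v)\setminus\{u\})$. The set $P_{\sigma_s}(v)\setminus\{u\}$ does not depend on $\theta_u$, and it equals the arc $Z_{uv}$ obtained by setting $\theta_u=s$. Taking expectations, and using independence of the coordinates of $\theta$, we get
\begin{equation}\label{eq:effect}
\epsilon_u\Big(\E[Y_s\mid\theta_u>s]-\E[Y_s\mid\theta_u<s]\Big)\ge2a_u(s),\qquad a_u(s):=\E\big[\partial_{w_\theta}S(u)\mid\theta_u=s\big]\ge0.
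\end{equation}

The random variables
\[
\chi_u=\frac{\ind[\theta_u>s]-(1-s)}{\sqrt{s(1-s)}},\qquad u\in R_j,
\]
are orthonormal. Moreover, $\E[Y_s\chi_u]$ is $\sqrt{s(1-s)}$ times the difference of conditional expectations in \eqref{eq:effect}. Bessel's inequality and \eqref{eq:range} give
\[
4s(1-s)\sum_{u\in R_j}a_u(s)^2\le\sum_{u\in R_j}\E[Y_s\chi_u]^2\le\E[Y_s^2]\le\varphi(S)^2.
\]
Since $\partial_{\bar w}S(u)=\int_0^1a_u(s)\,ds$, Minkowski's inequality yields
\[
\Big(\sum_{u\in R_j}\partial_{\bar w}S(u)^2\Big)^{1/2}\le\int_0^1\frac{\varphi(S)}{2\sqrt{s(1-s)}}\,ds=\frac\pi2\varphi(S).
\]
Squaring and summing over the $N$ groups, we obtain
\begin{equation}\label{eq:expected}
\norm{\partial_{\bar w}S}_2\le\frac\pi2\sqrt N\,\varphi(S)\qquad\text{for all }S\subseteq V.
\end{equation}

\medskip\noindent\textit{Step 4 (sampling error):} Fix a pair $u,v$, and let $c_{uv}$ be the minimum of $\varphi$ over the sets that contain exactly one of them. By \eqref{eq:entry}, the independent samples $w_k(u,v)$ lie in $[0,c_{uv}]$. Suppose that $c_{uv}>0$. The inequality $e^x\le1+2x$ on $[0,1]$ gives
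\[
\E\exp\big(Kw(u,v)/c_{uv}\big)\le\exp\big(2K\bar w(u,v)/c_{uv}\big).
\]
By Markov's inequality, with probability at least $1-\exp(-K/n^{3/2})$,
\begin{equation}\label{eq:chernoff}
w(u,v)\le2\bar w(u,v)+c_{uv}/n^{3/2}.
\end{equation}
If $c_{uv}=0$, then \eqref{eq:chernoff} always holds. By a union bound, it holds for all pairs with the probability stated in (ii).

On this event, $\partial_wS(u)\le2\partial_{\bar w}S(u)+\varphi(S)/\sqrt n$ for every $S$ and $u$, because $c_{uv}\le\varphi(S)$ for each pair that $S$ separates. With \eqref{eq:expected} and $N\ge4$, we conclude that
\[
\norm{\partial_wS}_2\le(\pi\sqrt N+1)\varphi(S)\le4\sqrt N\,\varphi(S).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We first bound the number of probes and define a good event. We then bound the cuts of each $H_\beta$ from both sides, and sum over the scales. The lemmas used here are proved in Appendix~\ref{app:technical}.

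A \emph{level} is one iteration of the loop over $N$, so each scale has $\ell-1$ levels. For a partition $\cC$ and capacities $m$, define
\begin{equation}\label{eq:distance}
D_{\cC,m}(S):=\sum_{C\in\cC}\min\{m(C\cap S),m(C\setminus S)\}.
\end{equation}
This is the minimum of $m(S\sd U)$ over all unions $U$ of clusters. A level with capacities $m$ and final partition $\cC$ adds $\sum_Cm(C\cap S)m(C\setminus S)/m(C)$ to $\cut_{H_\beta}(S)$, where the sum is over clusters with $m(C)>0$. This amount lies between $\frac12D_{\cC,m}(S)$ and $D_{\cC,m}(S)$. Hence
\begin{equation}\label{eq:sandwich}
\frac12\sum_{\text{levels}}D_{\cC,m}(S)\le\cut_{H_\beta}(S)\le\sum_{\text{levels}}D_{\cC,m}(S).
\end{equation}

\medskip\noindent\textit{Step 1 (number of probes):} We show by induction that every level starts with $m(V)\le W$ and makes at most $8\ell$ probes. At the first level, $m(V)=8\ell n\beta\le2^\ell\beta=W$.

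Suppose that a level starts with $m(V)\le W$. Then $d(V)\le2W$ and $d(u)\ge W/n$, so Lemma~\ref{lem:decompose} applies to each call of \Decompose. Let $w_1,\dots,w_r$ be the first $r$ probes of the level, and let $\cC_t$ be the partition computed just before $w_t$. We check the conditions of Lemma~\ref{lem:rounds}.
\begin{itemize}
\item The groups are unions of clusters, so every edge of $w_t$ joins different clusters of $\cC_t$.
\item By Theorem~\ref{thm:probe}(i) and Lemma~\ref{lem:truncation}, $\deg_{w_t}(u)\le f_m(\{u\})\le m(u)$.
\item The exit test failed, so Theorem~\ref{thm:probe}(i) gives $|w_t|>W/4$.
\item By Lemma~\ref{lem:decompose}, $\sum_{s<t}w_s$ has weight at most $W/8$ between different clusters of $\cC_t$.
\end{itemize}
Thus $r\le8\log_2n\le8\ell$, and the while loop ends. When it does, Lemma~\ref{lem:shrink} gives $m'(V)\le\sum_jf_m(R_j)\le W/2$. This is the required bound for the next level. After the last level, the total capacity is at most $2\beta$.

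\medskip\noindent\textit{Step 2 (good event):} Let $\mathcal E$ be the event that the conclusion of Theorem~\ref{thm:probe}(ii) holds for every probe. There are at most $8\ell^2|\cB|$ probes. Conditionally on the past, each fails with probability at most $n^2\exp(-K/n^{3/2})$. By the choice of $K$, we have $\Pr[\mathcal E]\ge1-\delta$. In Steps 3 to 5 we assume $\mathcal E$ and fix an arbitrary $S\subseteq V$.

\medskip\noindent\textit{Step 3 (upper bounds on the cuts):} Consider one level, with final graph $M$ and final partition $\cC$. The graph $M$ is a sum of at most $8\ell$ probes of $f_m$, and $f_m\le f$. Hence
\begin{equation}\label{eq:Mnorm}
\norm{\partial_MS}_2\le32\ell\sqrt N\,f(S).
\end{equation}
For each cluster $C$, let $A_C$ be whichever of $C\cap S$ and $C\setminus S$ has smaller $d$-weight, and let $A=\bigcup_CA_C$. Every edge between $A_C$ and $C\setminus A_C$ crosses $S$. By Lemma~\ref{lem:decompose} and the Cauchy--Schwarz inequality,
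\[
\gamma\,d(A)\le\sum_{C\in\cC}M(A_C,C\setminus A_C)\le\sum_{u\in A}\partial_MS(u)\le\sqrt{|A|}\,\norm{\partial_MS}_2.
\]
Since $d(u)\ge W/n$, we have $|A|\le n\,d(A)/W$. Combining this with \eqref{eq:Mnorm} and $W=N\beta$ gives
\begin{equation}\label{eq:minority}
D_{\cC,m}(S)\le m(A)\le d(A)\le\frac{n\norm{\partial_MS}_2^2}{\gamma^2W}\le\frac{\Lambda nf(S)^2}{\beta}.
\end{equation}

We need two further bounds for extreme scales. If $A\ne\emptyset$, then $d(A)\ge\beta/n$, and \eqref{eq:minority} forces $\beta\le n\sqrt\Lambda f(S)$. Also, $D_{\cC,m}(S)\le m(V)/2\le N\beta/2$ always holds. Summing over the levels and using \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:upper}
\beta\cut_{H_\beta}(S)\le\min\big\{\ell\Lambda nf(S)^2,\ 2^\ell\beta^2\big\},\qquad\cut_{H_\beta}(S)=0\quad\text{if }\beta>n\sqrt\Lambda f(S).
\end{equation}

\medskip\noindent\textit{Step 4 (lower bound on the cuts):} Suppose that $f(S)\ge8\ell\beta$. By Lemma~\ref{lem:truncation}, we have $f_m(S)\ge8\ell\beta$ for the initial capacities, and $f_m(S)\le m(V)\le2\beta$ for the final ones. By Lemma~\ref{lem:shrink}, each level lowers this value by at most $2D_{\cC,m}(S)+4\beta$. With \eqref{eq:sandwich}, this gives
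\[
8\ell\beta\le2\beta+4(\ell-1)\beta+2\sum_{\text{levels}}D_{\cC,m}(S)\le4\ell\beta+4\cut_{H_\beta}(S).
\]
Therefore
\begin{equation}\label{eq:lower}
f(S)\ge8\ell\beta\quad\Longrightarrow\quad\cut_{H_\beta}(S)\ge\ell\beta.
\end{equation}

\medskip\noindent\textit{Step 5 (summing over the scales):} If $f(S)=0$, then $\cut_G(S)=0$ by \eqref{eq:upper}. So assume that $f(S)>0$.

By \eqref{eq:upper}, the scales $\beta\le2^{-\ell}f(S)$ contribute at most $\frac43\,2^{-\ell}f(S)^2\le f(S)^2$ to $\sum_\beta\beta\cut_{H_\beta}(S)$. The scales above $n\sqrt\Lambda f(S)$ contribute nothing. At most $J-1$ powers of two lie in between, and each contributes at most $\ell\Lambda nf(S)^2$. The total is at most $J\ell\Lambda nf(S)^2$, so
\[
\cut_G(S)\le f(S)^2.
\]

For the other direction, we check that $\cB$ contains a suitable scale, using an observation of \citet{devanur2013}. Let $\lambda^*=\max\{\lambda_{uv}:u\in S,\ v\notin S\}$, and let $T_{uv}$ attain $\lambda_{uv}$. Then $S=\bigcup_{u\in S}\bigcap_{v\notin S}T_{uv}$. By submodularity and nonnegativity, both $f(A\cup B)$ and $f(A\cap B)$ are at most $f(A)+f(B)$. Hence $\lambda^*\le f(S)\le n^2\lambda^*$. It follows that $\cB$ contains the power of two $\beta$ with
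\[
\frac{f(S)}{16\ell}<\beta\le\frac{f(S)}{8\ell}.
\]
Applying \eqref{eq:lower} at this scale gives
\[
\cut_G(S)\ge\frac{\ell\beta^2}{J\ell\Lambda n}\ge\frac{f(S)^2}{256\,\ell^2J\Lambda n}=\frac{f(S)^2}{\alpha^2}.
\]
By \eqref{eq:parameters}, $\alpha=O(\sqrt n\log^{9/2}n)$.

\medskip\noindent\textit{Step 6 (complexity):} Computing $\cB$ takes $O(n^2)$ submodular minimizations. We have $N\le2^\ell=O(n\log n)$, and by Step 1 the body of the while loop runs $O(\ell^2|\cB|)$ times in total. Each call to \Group, \Probe{} or \Shrink{} uses $\operatorname{poly}(n,\log(1/\delta))$ evaluations of $f_m$, and \Decompose{} uses none. Each evaluation is one submodular minimization with the oracle for $f$ itself, so oracles are not nested across levels. This proves the bound on the number of queries.

The capacities never exceed $8\ell\beta$. By the construction in Lemma~\ref{lem:shrink}, their common denominator grows by a factor of at most $N-1$ per level. All numbers therefore have polynomial bit length, and the bound on the running time follows.
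\end{proof}

\section{Proof of Corollary~\ref{cor:bisection}}
\label{app:corollary}

\begin{proof}
Compute $G$ with Algorithm~\ref{alg:learn}, and let $\hat S\in\cF$ minimize $\cut_G$ within a factor $\tau$. On the event of Theorem~\ref{thm:main}, every $S\in\cF$ satisfies
\[
f(\hat S)\le\alpha\sqrt{\cut_G(\hat S)}\le\alpha\sqrt{\tau\cut_G(S)}\le\alpha\sqrt\tau\,f(S).
\]
Minimum bisection in weighted graphs has a polynomial-time $O(\log n)$-approximation \citep{racke2008}, which gives the second claim.
\end{proof}

\section{Technical results}
\label{app:technical}

\subsection{Capacity truncation}

\begin{lemma}\label{lem:truncation}
Let $f$ satisfy Assumption~\ref{ass:target} and let $m\in\R^V_{\ge0}$. Then $f_m$ satisfies Assumption~\ref{ass:target} and can be evaluated by one submodular minimization. Moreover:
\begin{enumerate}
\item[(i)] $f_m\le f$;
\item[(ii)] $|f_m(S)-f_m(S')|\le m(S\sd S')$ for all $S,S'$, and in particular $f_m(S)\le m(S)$;
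\item[(iii)] if $m(u)=B$ for all $u$, then $f_m(S)\ge\min\{f(S),B\}$ for all $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any sets $S,S',T,T'$, an element-by-element check gives
\[
m\big((S\cup S')\sd(T\cup T')\big)+m\big((S\cap S')\sd(T\cap T')\big)\le m(S\sd T)+m(S'\sd T').
\]
Let $T$ and $T'$ attain \eqref{eq:truncation} for $S$ and $S'$. Using $T\cup T'$ as a candidate for $S\cup S'$, and $T\cap T'$ for $S\cap S'$, shows that $f_m$ is submodular. Complementing both $S$ and $T$ shows that it is symmetric. It is nonnegative, and $f_m(\emptyset)=0$. For fixed $S$, the map $T\mapsto m(S\sd T)$ is modular, so \eqref{eq:truncation} is a submodular minimization.

Taking $T=S$ gives (i). The triangle inequality for $m(\cdot\sd\cdot)$ gives (ii). For (iii), the choice $T=S$ costs $f(S)$, and every other choice costs at least $B$.
\end{proof}

\subsection{Capacity update}

The next lemma bounds the effect of lowering the capacities. The coefficient of $f_{m'}(S)$ in \eqref{eq:residual} is exactly one, which lets us apply it at $\Theta(\log n)$ consecutive levels.

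\begin{lemma}\label{lem:shrink}
Let $N\ge4$ and $m(V)\le N\beta$. Let $\cC$ be a partition of $V$, and let $(R_1,\dots,R_N)=\Group(f_m,\cC,N)$. Then capacities $m'\ge0$ satisfying \eqref{eq:base} can be computed by $n$ submodular minimizations. They satisfy $m'\le m$ and $m'(V)\le\sum_jf_m(R_j)$. Moreover, with $D_{\cC,m}$ as in \eqref{eq:distance},
\begin{equation}\label{eq:residual}
f_m(S)\le f_{m'}(S)+2D_{\cC,m}(S)+4\beta\qquad\text{for all }S\subseteq V.
\end{equation}
\end{lemma}

\begin{proof}
Write $\varphi=f_m$.

\medskip\noindent\textit{Step 1 (construction):} Each $\psi_C$ is submodular and vanishes on $\emptyset$. We claim that it is nonnegative. Let $A,X,Y$ be pairwise disjoint, and put $X'=V\setminus(A\cup Y)$, which contains $X$. By symmetry and submodularity,
\[
\varphi(A\mid Y)=-\varphi(A\mid X')\ge-\varphi(A\mid X).
\]
Thus any two of the $N-1\ge2$ terms in \eqref{eq:psi} have a nonnegative sum, and so their average is nonnegative.

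We now use the standard way of extending a feasible vector to a base \citep{edmonds1970}. Start from $m'=0$ on $C$, which satisfies the inequalities in \eqref{eq:base}. For each $u\in C$ in turn, increase $m'(u)$ by
\[
\min\{\psi_C(A)-m'(A):u\in A\subseteq C\}\ge0.
\]
This takes one submodular minimization and preserves the inequalities. At the end, every element of $C$ lies in a set on which the nonnegative submodular function $\psi_C-m'$ vanishes. Such sets are closed under unions, so $m'(C)=\psi_C(C)$.

\medskip\noindent\textit{Step 2 (size of the new capacities):} For $u\in C$, we have $m'(u)\le\psi_C(\{u\})\le\varphi(\{u\})\le m(u)$.

Let $g_C$ be the marginal value of $C$ at the moment when \Group{} assigned it. These values telescope within each group, so $\sum_Cg_C=\sum_j\varphi(R_j)$. At that moment, $C$ had marginal value at most $g_C$ with respect to every group. The groups only grow afterwards, so the final groups satisfy $\varphi(C\mid R_j)\le g_C$ for all $j\ne j(C)$. Hence $m'(C)=\psi_C(C)\le g_C$, and $m'(V)\le\sum_j\varphi(R_j)$.

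\medskip\noindent\textit{Step 3 (subsets of a union of clusters):} Let $U$ be a union of clusters and let $T\subseteq U$. We claim that
\begin{equation}\label{eq:onesided}
\varphi(U)\le\varphi(T)+m'(U\setminus T)+2\beta.
\end{equation}
Fix $j$. Pass from $T\cup R_j$ to $U\cup R_j$ by adding the sets $C\setminus T$ one at a time, for the clusters $C\subseteq U$ with $j(C)\ne j$. When $C\setminus T$ is added, the current set is disjoint from it and contains $R_j\cup(C\cap T)$. By submodularity,
\[
\varphi(U\cup R_j)-\varphi(T\cup R_j)\le\sum_{C\subseteq U,\ j(C)\ne j}\big(\varphi(C\mid R_j)-\varphi(C\cap T\mid R_j)\big).
\]
Summing over $j$, and using \eqref{eq:psi} and \eqref{eq:base},
\[
\sum_{j=1}^N\big(\varphi(U\cup R_j)-\varphi(T\cup R_j)\big)\le(N-1)\sum_{C\subseteq U}\big(\psi_C(C)-\psi_C(C\cap T)\big)\le(N-1)\,m'(U\setminus T).
\]
On the other hand, Lemma~\ref{lem:truncation}(ii) gives, for each $j$,
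\[
\varphi(U)-\varphi(T)\le\varphi(U\cup R_j)-\varphi(T\cup R_j)+2m(R_j).
\]
Averaging over $j$ and using $\sum_jm(R_j)=m(V)\le N\beta$ proves \eqref{eq:onesided}.

\medskip\noindent\textit{Step 4 (arbitrary sets):} Let $U$ be a union of clusters, and let $T\subseteq V$ be arbitrary. Apply \eqref{eq:onesided} to $U$ and its subset $U\cap T$. Apply it also to $V\setminus U$ and its subset $V\setminus(U\cup T)$, and use symmetry. This gives
\begin{align*}
\varphi(U)&\le\varphi(U\cap T)+m'(U\setminus T)+2\beta,\\
\varphi(U)&\le\varphi(U\cup T)+m'(T\setminus U)+2\beta.
\end{align*}
We add these inequalities and use $\varphi(U\cap T)+\varphi(U\cup T)\le\varphi(U)+\varphi(T)$ and $\varphi\le f$. The result is
\[
\varphi(U)\le f(T)+m'(U\sd T)+4\beta.
\]
Minimizing over $T$ yields $\varphi(U)\le f_{m'}(U)+4\beta$.

Finally, given $S$, choose $U$ with $m(S\sd U)=D_{\cC,m}(S)$. By Lemma~\ref{lem:truncation}(ii) and $m'\le m$,
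\[
\varphi(S)\le\varphi(U)+m(S\sd U)\le f_{m'}(U)+m(S\sd U)+4\beta\le f_{m'}(S)+2m(S\sd U)+4\beta.\qedhere
\]
\end{proof}

\subsection{Expander decomposition and the number of rounds}

The first lemma is the standard analysis of recursive partitioning \citep{kannan2004}, with our parameters.

\begin{lemma}\label{lem:decompose}
Suppose that $d(V)\le2W$ and $d(u)\ge W/n>0$ for all $u$. Then $\cC=\Decompose(M,d)$ is computed in polynomial time, and $M$ has weight at most $W/8$ between different clusters. Moreover,
\[
M(A,C\setminus A)\ge\gamma\min\{d(A),d(C\setminus A)\}\qquad\text{for all }C\in\cC\text{ and }A\subseteq C.
\]
\end{lemma}

\begin{proof}
There are at most $n-1$ splits. On a final cluster with at least two elements, the subroutine returned a ratio of at least $\rho\gamma$, so the minimum ratio is at least $\gamma$. For singletons the inequality is trivial.

Each split cuts weight less than $\rho\gamma\,d(A)$, where $A$ is the side of smaller $d$-weight. Charge $\rho\gamma\,d(u)$ to each $u\in A$. Whenever $u$ is charged, the $d$-weight of its part at least halves. This happens at most $\log_2(2n)\le\ell$ times. The total charge is therefore at most $\rho\gamma\ell\cdot2W=W/8$.
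\end{proof}

The second lemma bounds the number of probes in a level, by refining the partitions in reverse order.

\begin{lemma}\label{lem:rounds}
Let $W>0$, and let $m\in\R^V_{\ge0}$ satisfy $m(V)\le W$. Suppose that graphs $w_1,\dots,w_r$ and partitions $\cC_1,\dots,\cC_r$ satisfy the following for every $t$:
\begin{enumerate}
\item[(a)] every edge of $w_t$ joins different parts of $\cC_t$;
\item[(b)] $|w_t|\ge W/4$, and $\deg_{w_t}(u)\le m(u)$ for all $u$;
\item[(c)] $\sum_{s<t}w_s$ has weight at most $W/8$ between different parts of $\cC_t$.
\end{enumerate}
Then $r\le8\log_2n$.
\end{lemma}

\begin{proof}
Let $\cP_s$ be the common refinement of $\cC_s,\dots,\cC_r$, and let $\cP_{r+1}=\{V\}$. Write $\cP_s(u)$ for the part that contains $u$. We divide the edges of each $w_s$ into two types.

An edge is of the first type if its endpoints are separated by $\cC_t$ for some $t>s$. By (c), these edges have weight at most $rW/8$ in total over all $s$.

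Any other edge of $w_s$ lies inside one part of $\cP_{s+1}$. By (a), its endpoints lie in different parts of $\cP_s$. So one endpoint $u$ satisfies $|\cP_s(u)|\le|\cP_{s+1}(u)|/2$, and we charge the edge to $u$. For fixed $u$, this halving occurs for at most $\log_2n$ values of $s$. By (b), the charge to $u$ for each such $s$ is at most $m(u)$. Edges of the second type thus have total weight at most $W\log_2n$.

Altogether, $rW/4\le rW/8+W\log_2n$, which is the claim.
\end{proof}

\section{Discussion and background}
\label{app:background}

\subsection{The known lower bound}

We recall the construction that \citet{svitkina2011} use for sparsest and balanced cuts. Let $n$ be even, and let $R$ be a uniformly random set of size $n/2$. Let $\varepsilon\in(0,1)$ be such that $\varepsilon^2n/\ln n\to\infty$ and $q=(1+\varepsilon)n/4$ is an integer. They prove that
\[
f_1(S)=\min\Big\{|S|,\frac n2\Big\}-\frac{|S|}2,\qquad f_2(S)=\min\Big\{|S|,\ \frac n2,\ q+|S\cap R|,\ q+|S\setminus R|\Big\}-\frac{|S|}2
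\]
are nonnegative, symmetric and submodular. They also prove that, for every fixed $S$, the two values differ with probability $n^{-\omega(1)}$.

A learner with polynomially many queries and a fixed random seed therefore returns the same hypothesis for both functions with probability $1-o(1)$. Since $f_1(R)=n/4$ and $f_2(R)=\varepsilon n/4$, no hypothesis approximates both within a factor smaller than $1/\varepsilon$. This rules out any factor $o(\sqrt{n/\log n})$ with success probability $2/3$. The same bound applies to minimum bisection, because $R$ is a bisection and $f_1$ equals $n/4$ on all bisections.

\subsection{Limits of the hypothesis class}

Hypotheses of the form $\sqrt{\cut_G}$ lose a factor of order $\sqrt n$ even when the target is known. Let $n$ be even and $f(S)=\min\{|S|,n-|S|\}$. If $\sqrt{\cut_G}\le f$, then every degree in $G$ is at most one. A set of size $n/2$ then has $\sqrt{\cut_G(S)}\le\sqrt{n/2}$, whereas $f(S)=n/2$. Matching the lower bound $\Omega(\sqrt{n/\log n})$ up to a constant would thus require a different class of hypotheses.

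\end{document}
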